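\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{One Nonlinear Slice Versus Two in Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized sliced score matching (GSSM) replaces the random linear projections of sliced score matching with random smooth functions. We ask whether this freedom can remove the factor of dimension that slicing adds to the variance. For independent slices we prove a sharp lower bound. When estimating a Gaussian mean in $\R^n$, every isotropic law of $m$ independent smooth slices has asymptotic risk at least $1+(n-1)/m$ times the Cram\'er--Rao bound, and only linear slices attain this value. Two slices drawn jointly behave differently. Let $n\ge4$, and let the data density be log-concave with condition number $\kappa\le 2n-1$. In any exponential family satisfying a moment condition, we construct a coupled pair that has the population loss of full score matching and at most $3n/(n-1)+\eps$ times its asymptotic covariance. Independent slices with that population loss lose a factor of at least $n/(m\kappa)$ whenever the family contains the linear statistics. For the Gaussian mean in even dimension, we give a closed-form pair that comes within $1+\eps$ of the Cram\'er--Rao bound.
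\end{abstract}

\section{Introduction}

Score matching \cite{hyvarinen} is a standard way to fit a density known only up to normalization. Its loss contains the divergence of the model score $s_\theta=\nabla\log p_\theta$, which is expensive in high dimension. Sliced score matching (SSM) \cite{song} avoids this cost by comparing scores along one random direction per observation. Robbins \cite{robbins} used a change of variables formula for scores to replace that direction with the gradient of a random smooth function $v:\R^n\to\R$. The resulting GSSM loss, in the form derived in \cite[Appendix C]{robbins}, is the expectation of
\begin{equation}\label{eq:gssm}
\tfrac12(\nabla v^\top s_\theta)^2+\nabla\cdot\big((\nabla v^\top s_\theta)\nabla v\big).
\end{equation}

Slicing has a statistical cost. For a Gaussian mean, SSM with one Rademacher direction needs asymptotically $n$ times as many observations as score matching. Curved slices offer infinitely many degrees of freedom with which to reduce this factor. Yet the quadratic slices tested in \cite{robbins} did worse than linear ones until part of their randomness was integrated out analytically. That paper attributes the gap to variance and suggests looking for better families of functions.

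We show that, for the Gaussian mean, there is no better isotropic family of scalar functions, even if it is designed with knowledge of the true density. The obstruction disappears for maps into $\R^2$. If \eqref{eq:gssm} is summed over the two components of a suitable map, their large fluctuations cancel, and for well-conditioned log-concave data the cost of slicing is bounded independently of the dimension.

The paper contains three results:
\begin{enumerate}
\item \textbf{A Lower Bound for One Slice:} A functional inequality bounds the gradient noise of \eqref{eq:gssm} from below for every $C^2$ function $v$. For Gaussian data it is an equality exactly when $v$ is affine.
\item \textbf{A Construction with Two Coupled Slices:} For every bounded, smooth, positive density in dimension $n\geq4$, two coupled slices achieve an explicit covariance bound. For well-conditioned log-concave data it is at most $3n/(n-1)+\eps$ times the covariance of full score matching.
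\item \textbf{Explicit Examples:} A fixed pair of functions is nearly efficient for the Gaussian mean. In the same model, every law of a single quadratic slice loses a factor of at least $4n/7$, and the law used in \cite{robbins} loses at least $2n-\sqrt n$.
\end{enumerate}

\section{Main Result}

We first fix the model and the class of estimators, and then state the two bounds.

\subsection{Assumptions}

\begin{assumption}[Model]\label{as:model}
The observations are i.i.d.\ with a bounded, positive, smooth density $p$ on $\R^n$, whose score is $s=\nabla\log p$. The model is $p_\theta\propto p\exp((\theta-\theta_0)^\top T)$, where $T:\R^n\to\R^k$ is smooth. Each component $f$ of $T$ satisfies $\E[(1+\|s\|^2)\|\nabla f\|^2+\|H_f\|_F^2]<\infty$, and $\E[J_TJ_T^\top]$ is invertible.
\end{assumption}

\begin{remark}
We use the following notation.
\begin{itemize}
\item $J$ denotes a Jacobian, $H$ a Hessian, and $u^{\otimes2}=uu^\top$. An unmarked matrix norm is the operator norm.
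\item $\E$ averages over $X\sim p$ and over any randomness in the slices.
\item For a symmetric matrix field $D$, we write $\G_Df=p^{-1}\nabla\cdot(pD\nabla f)$. This operator acts on $T$ componentwise.
\end{itemize}
\end{remark}

Summing \eqref{eq:gssm} over the components of $V=(v_1,\dots,v_m)$ gives
\begin{equation}\label{eq:loss}
\tfrac12s_\theta^\top D_Vs_\theta+\nabla\cdot(D_Vs_\theta),\qquad D_V=\sum_{j=1}^m(\nabla v_j)^{\otimes2}.
\end{equation}

\begin{assumption}[Admissible Slices]\label{as:slices}
Each observation receives its own copy of a random $C^2$ map $V:\R^n\to\R^m$, independent of everything else. The law of $V$ may depend on $p$ and $T$. The quantities $\E\tr D_V$ and
\[
A=\E[J_TD_VJ_T^\top],\qquad B=\E[(\G_{D_V}T)^{\otimes2}]
\]
are finite.
\end{assumption}

The slices are \emph{independent} if $v_1,\dots,v_m$ are i.i.d., and \emph{coupled} if their joint law is unrestricted. When $A$ is invertible, the minimizer $\hat\theta_N$ of the empirical loss on $N$ observations satisfies
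\begin{equation}\label{eq:sandwich}
\sqrt N(\hat\theta_N-\theta_0)\Rightarrow\mathcal N(0,\Gamma),\qquad\Gamma=A^{-1}BA^{-1}.
\end{equation}
This is the usual sandwich formula \cite{forbes,barp,song}, which we recall in Appendix~\ref{app:sandwich}. Setting $D_V=I$ defines the matrices $A_\SM$, $B_\SM$ and $\Gamma_\SM$ of full score matching.

Up to an additive constant, the population loss is $\frac12(\theta-\theta_0)^\top A(\theta-\theta_0)$. We call a slice law \emph{calibrated} if $A=A_\SM$, so that its population loss on the model is that of score matching. Gaussian and Rademacher SSM are calibrated. The \emph{price} of a calibrated law is the least $c$ such that $\Gamma\preceq c\,\Gamma_\SM$, or equivalently $B\preceq cB_\SM$.

\subsection{One Slice}

For the statistic $T(x)=x$ and a single slice $v$, the $\theta$-gradient of the loss at $\theta_0$ is
\begin{equation}\label{eq:psi}
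\psi_v=(\Delta v+s^\top\nabla v)\nabla v+H_v\nabla v.
\end{equation}
Let $C_P$ be the Poincar\'e constant of $p$: the least constant such that $\Var f\le C_P\E\|\nabla f\|^2$ for all $C^1$ functions $f$.

\begin{theorem}[Lower Bound: $\R^n\to\R$]\label{thm:one}
Suppose $C_P<\infty$. Every $v\in C^2(\R^n)$ with $\E\|\nabla v\|^2<\infty$ satisfies
\begin{equation}\label{eq:one}
\E\|\psi_v\|^2\ \ge\ \frac{(\E\|\nabla v\|^2)^2}{C_P}.
\end{equation}
For $p=\mathcal N(0,I)$, where $C_P=1$, equality holds if and only if $v$ is affine.
\end{theorem}

\begin{proof}[Proof outline]
The component of $\psi_v$ along $\nabla v$ is the weighted $3$-Laplacian $p^{-1}\nabla\cdot(p\|\nabla v\|\nabla v)$. We test it against $v$ and apply the Poincar\'e inequality. The full proof is in Appendix~\ref{app:one}.
\end{proof}

\subsection{Two Coupled Slices}

Let $P_j=I-e_je_j^\top$. Define a symmetric $k\times k$ matrix $B_*$ by requiring that, for all $c\in\R^k$ and $f=c^\top T$,
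\begin{equation}\label{eq:Bstar}
c^\top B_*c=\frac n{(n-1)^2}\sum_{j=1}^n\E\Big[(\G_{P_j}f)^2+2\|P_jH_fP_j\|_F^2\Big].
\end{equation}
The first term is the noise of unsliced score matching in $n-1$ of the $n$ coordinates. The second is the noise of estimating a trace with one Gaussian vector.

\begin{theorem}[Construction: $\R^n\to\R^2$]\label{thm:two}
Let $n\ge4$ and let Assumption~\ref{as:model} hold. For every $\eps>0$ there is an admissible, calibrated law of two coupled slices in $C_c^\infty(\R^n)$ such that
\[
B\preceq B_*+\eps I.
\]
\end{theorem}

\begin{proof}[Proof outline]
A rapidly rotating pair of functions imitates one slice multiplied by a freely chosen weight. We concentrate such weighted slices around long Hamiltonian trajectories, whose acceleration is the projected score. To fit many overlapping trajectories into one pair, we give each its own family of thin layers. Appendix~\ref{app:two} gives the construction.
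\end{proof}

\section{Applications}

\subsection{Optimality of Linear Slices}

In the \emph{Gaussian mean model} we have $p_\theta=\mathcal N(\theta,I)$ and $T(x)=x$. Here $A=\E D_V$, and the Cram\'er--Rao bound is $I$. We translate coordinates so that $\theta_0=0$, and call a slice law \emph{isotropic} if $A$ is a positive multiple of $I$.

\begin{corollary}[Independent Slices]\label{cor:gauss}
In the Gaussian mean model, every admissible law of $m$ independent slices with invertible $A$ satisfies
\[
\|\Gamma\|\ge1+\frac{n_{\rm eff}-1}m,\qquad n_{\rm eff}=\frac{(\tr A)^2}{\tr(A^2)}.
\]
If the law is isotropic, then
\[
\frac{\tr\Gamma}n\ge1+\frac{n-1}m,
\]
with equality if and only if the slices are almost surely affine with a nonrandom gradient norm.
\end{corollary}

\begin{proof}
Let $A_1$ and $B_1$ be the matrices of one slice, and put $\bar\psi=\E[\psi_v\mid X]$. Conditional independence gives
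\begin{equation}\label{eq:iid}
A=mA_1,\qquad B=mB_1+m(m-1)\E[\bar\psi^{\otimes2}].
\end{equation}
Theorem~\ref{thm:one}, followed by Jensen's inequality over $v$, gives $\tr B_1\ge(\tr A_1)^2$. Integration by parts gives $\E[\bar\psi X^\top]=-A_1$ (Appendix~\ref{app:sandwich}). Expanding $\E(\bar\psi+A_1X)^{\otimes2}\succeq0$ then shows $\E[\bar\psi^{\otimes2}]\succeq A_1^2$. Hence
\[
\tr(A\Gamma A)=\tr B\ge\frac{(\tr A)^2}m+\Big(1-\frac1m\Big)\tr(A^2),
\]
which implies both bounds.

Equality in the second bound requires equality in Theorem~\ref{thm:one} almost surely, and equality in Jensen's inequality. So $\nabla v=b$ is constant in $x$ and $\|b\|$ is nonrandom. Conversely, in that case $\psi_v=-bb^\top X$ and $\bar\psi=-A_1X$, and every step is an equality.
\end{proof}

In particular, Rademacher SSM is exactly optimal among all isotropic laws of independent smooth slices.

\subsection{The Price of Slicing for Log-Concave Data}

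\begin{corollary}[One Slice Versus Two]\label{cor:price}
Let Assumption~\ref{as:model} hold, and suppose that $\mu I\preceq-H_{\log p}\preceq\kappa\mu I$ for some $\mu>0$.
\begin{enumerate}
\item If $x_1,\dots,x_n$ are among the components of $T$, then every calibrated law of $m$ independent slices has price at least $n/(m\kappa)$.
\item If $n\ge4$ and $\kappa\le2n-1$, then for every $\eps>0$ some calibrated law of two coupled slices has price at most $3n/(n-1)+\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $M=-H_{\log p}$. We use two standard facts \cite{bgl}. The first is that $C_P\le1/\mu$. The second is the integrated Bochner identity
\[
\E(\nabla\cdot F+s^\top F)^2=\E\big[\tr(J_F^2)+F^\top MF\big]
\]
for smooth compactly supported vector fields $F$. Let $P$ be a constant orthogonal projection and $f=c^\top T$. Assumption~\ref{as:model} lets us apply the identity to cutoffs of $P\nabla f$ and pass to the limit:
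\begin{equation}\label{eq:bochner}
\E(\G_Pf)^2=\E\|PH_fP\|_F^2+\E[\nabla f^\top PMP\nabla f].
\end{equation}

For the first claim, consider the $n\times n$ blocks belonging to the linear statistics. Calibration gives $\E D_V=I$. By \eqref{eq:iid}, Theorem~\ref{thm:one} and Jensen's inequality, the block of $B$ has trace at least $n^2\mu/m$. By \eqref{eq:bochner} with $P=I$, the block of $B_\SM$ has trace $\E\tr M\le n\kappa\mu$. The ratio is at least $n/(m\kappa)$.

For the second claim, observe that
\[
\sum_j\|P_jH_fP_j\|_F^2\le(n-1)\|H_f\|_F^2,\qquad
\sum_jP_jMP_j=(n-2)M+\operatorname{diag}M\preceq(n-2+\kappa)M.
\]
Since $n-2+\kappa\le3(n-1)$, equations \eqref{eq:Bstar} and \eqref{eq:bochner} give $B_*\preceq\frac{3n}{n-1}B_\SM$. Equation \eqref{eq:bochner} also gives $B_\SM\succeq\mu A_\SM\succ0$, so the additive error in Theorem~\ref{thm:two} can be made smaller than $\eps B_\SM$.
\end{proof}

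For bounded $\kappa$, matching the price of two coupled slices in such a model therefore takes $\Omega(n)$ independent ones.

\section{Examples}

Both examples use the Gaussian mean model.

\subsection{An Explicit, Nearly Efficient Pair}\label{sec:explicit}

Let $n=2d$, and write $x=(z_1,\dots,z_d)\in\mathbb C^d$ and $q_j=|z_j|^2$. Choose a smooth $1$-periodic function $\chi:\R\to[0,1]$ that vanishes near the integers and equals $1$ at distance at least $\eta/2$ from them. We may assume $|\chi'|\le C/\eta$ and $|\chi''|\le C/\eta^2$, where $C$ denotes an absolute constant. For positive integers $K$ and $\Lambda$, define
\begin{equation}\label{eq:pair}
v_1+\mathrm iv_2=\frac1{\Lambda K}\prod_{j=1}^d\chi(Kq_j)\Big(\frac{z_j}{|z_j|}\Big)^{\Lambda\lfloor Kq_j\rfloor}.
\end{equation}
The cutoff removes the jumps of the exponents and the singularities at $z_j=0$, so both functions are smooth. They are deterministic and take $O(n)$ scalar function evaluations to compute.

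\begin{theorem}[Two Slices Approach the Cram\'er--Rao Bound]\label{thm:explicit}
There is an absolute constant $C_0$ with the following property. For $0<\eps\le1$, take
\[
K=\lceil8/\eps\rceil,\qquad\eta=\frac{\eps^2}{128n},\qquad\Lambda\ge C_0n^3\eps^{-4}.
\]
Then GSSM with the pair \eqref{eq:pair} has $\Gamma\preceq(1+\eps)I$.
\end{theorem}

The matrix $D_V$ is close to $u^{\otimes2}$ for the rotation field $u=(\mathrm iz_1,\dots,\mathrm iz_d)$. This field preserves the Gaussian, and its acceleration is exactly the score $-x$. It is not a gradient, but rounding its circulation on thin annuli makes it one locally. The proof is in Appendix~\ref{app:explicit}.

\subsection{Quadratic Slices}

The experiments in \cite{robbins} use $v(x)=\frac12x^\top Qx+b^\top x$ with $Q$ symmetric. For this class we can remove the isotropy assumption.

\begin{proposition}[Quadratic Slices]\label{prop:quad}
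Every admissible law of $m$ independent quadratic slices with invertible $A$ satisfies
\[
\frac{\tr\Gamma}n\ge\frac{4n}{7m}.
\]
Now let $m=1$ and take the law of \cite{robbins}: $b$ is Rademacher, and $Q$ is an independent symmetric Gaussian matrix with variances $2/\sqrt n$ on the diagonal and $1/\sqrt n$ off it. At $\theta_0=0$ this law has $\tr\Gamma/n\ge2n-\sqrt n$.
\end{proposition}

The proof is in Appendix~\ref{app:quad}. One Rademacher slice has $\tr\Gamma/n=n$, so the quadratic term nearly doubles the risk in this model. This agrees with the ordering of GSSM and SSM reported in \cite{robbins} on other models.

\section{Discussion}

The variance of GSSM depends sharply on whether its slices are drawn separately or together. A single function with a large gradient must either take large values or turn around often, and both add noise. A pair can move at constant speed around a very small circle, so it needs to do neither.

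\subsection{Related Work}

The closest works are \cite{robbins}, which introduced GSSM without an efficiency analysis, and Song et al.\ \cite{song}, who computed the asymptotic covariance of linear slices. Our lower bound extends the linear value to all isotropic laws of independent $C^2$ slices.

Both papers also study variance-reduced objectives, in which some terms are averaged over the slices analytically. These use the full score vector and are not of the form \eqref{eq:loss}, so our lower bounds do not apply to them. Indeed, \eqref{eq:bochner} shows that variance-reduced SSM with one Gaussian vector is within a factor $3$ of score matching in the setting of Corollary~\ref{cor:price}. Theorem~\ref{thm:two} reaches essentially the same guarantee through the choice of slices alone.

With a general matrix field in place of $D_V$, \eqref{eq:loss} is the diffusion score matching loss of Barp et al.\ \cite{barp}. Koehler, Heckett and Risteski \cite{koehler} related the efficiency of score matching to isoperimetry, and Qin and Risteski \cite{qin} extended the upper bounds to matrix weights. In those works a small Poincar\'e constant yields an upper bound on the variance, whereas in Theorem~\ref{thm:one} it yields a lower bound. Nagai and Yano \cite{nagai} improve on score matching by modifying its Stein test functions, with no restriction to a few slices.

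The construction borrows several ideas. Identity \eqref{eq:twist} is the twist from Nash's $C^1$ embedding theorem \cite{nash}. Imitating rigid rotation by concentric layers of potential flow goes back to models of rotating superfluid helium, for example \cite{landau}. Stresses carried by curves and thin tubes appear in the theory of Michell trusses \cite{bouchitte} and in Mikado flows \cite{daneri}. Invariance of the Gibbs measure under Hamiltonian dynamics underlies Hamiltonian Monte Carlo \cite{duane}, and Holderrieth, Xu and Jaakkola \cite{holderrieth} used it to define a different score matching objective.

\subsection{Limitations}

\begin{itemize}
\item \textbf{Anisotropic Slices:} For non-quadratic slices with strongly anisotropic $A$, Corollary~\ref{cor:gauss} gives only the effective rank $n_{\rm eff}$ in place of $n$.
\item \textbf{Dependence on the Data Law:} The pair in Theorem~\ref{thm:two} depends on $p$ and $T$, and \eqref{eq:pair} is centered at the true mean. The lower bounds allow the same knowledge, so the comparison is between equally informed designs.
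\item \textbf{Asymptotic Regime:} The covariances describe the limit $N\to\infty$ for a fixed slice law. Our pairs oscillate rapidly, and we give no complexity bound for the general construction.
\end{itemize}

\subsection{Future Directions}

\begin{itemize}
\item \textbf{Sharp Constants:} We do not know whether the constant $3$ is optimal for two coupled slices, or whether $n_{\rm eff}$ can always be replaced by a constant multiple of $n$.
\item \textbf{Learned Pairs:} A practical version would fit the amplitude and phase in \eqref{eq:twist} to a pilot model.
\end{itemize}

\appendix

\section{Proofs}

In this appendix, $\chi_R:\R^n\to[0,1]$ is a smooth cutoff that equals $1$ on $\{\|x\|\le R\}$, vanishes on $\{\|x\|\ge2R\}$, and satisfies $\|\nabla\chi_R\|\le C/R$.

\subsection{The Asymptotic Covariance}\label{app:sandwich}

Since $s_\theta=s+J_T^\top(\theta-\theta_0)$, the loss \eqref{eq:loss} is quadratic in $\theta$. Its gradient is
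\[
\G_{D_V}T+J_TD_VJ_T^\top(\theta-\theta_0).
\]
By Cauchy--Schwarz, $\E\|J_TD_V\|_F\le(\tr A\cdot\E\tr D_V)^{1/2}<\infty$. Therefore
\[
\E[\chi_R\,\G_{D_V}T]=-\E[J_TD_V\nabla\chi_R]\to0,
\]
and $\G_{D_V}T$ has mean zero. The law of large numbers, the central limit theorem and Slutsky's lemma give \eqref{eq:sandwich}.

In the Gaussian mean model, write $\psi=\G_{D_V}T$. The same calculation gives
\[
\E[\chi_R\psi X^\top]=-\E[\chi_RD_V]-\E[D_V\nabla\chi_RX^\top].
\]
The last term tends to zero because $\|x\|\|\nabla\chi_R\|\le2C\,\mathbf 1_{\{\|x\|\ge R\}}$. Thus $\E[\psi X^\top]=-A$. In particular $B\succeq A^2$.

\subsection{Proof of Theorem~\ref{thm:one}: One Slice}\label{app:one}

\begin{proof}
Put $\sigma^2=\E\|\nabla v\|^2$. We may assume that $\sigma>0$ and $\E\|\psi_v\|^2<\infty$. The Poincar\'e inequality gives $v\in L^2(p)$, and after subtracting a constant we have $\E v=0$.

The map $a\mapsto\|a\|a$ is $C^1$ and has zero derivative at the origin. Hence $F=\|\nabla v\|\nabla v$ is a $C^1$ vector field. Let $h=p^{-1}\nabla\cdot(pF)$. Where $\nabla v=0$ we have $h=0$, and elsewhere
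\[
h=\|\nabla v\|(\Delta v+s^\top\nabla v)+\frac{\nabla v^\top H_v\nabla v}{\|\nabla v\|}=\frac{\nabla v^\top\psi_v}{\|\nabla v\|}.
\]
Thus $|h|\le\|\psi_v\|$ everywhere.

For $t>0$, let $v_t=t\tanh(v/t)$, so that $|v_t|\le\min(t,|v|)$. Integration by parts gives
\[
\E\big[\chi_R\|\nabla v\|^3\operatorname{sech}^2(v/t)\big]=-\E[\chi_Rv_th]-\E[v_tF^\top\nabla\chi_R]\le(\E v^2)^{1/2}(\E\|\psi_v\|^2)^{1/2}+\frac{Ct\sigma^2}R.
\]
Let $R\to\infty$ and then $t\to\infty$, using Fatou's lemma each time. With Jensen's inequality on the left and the Poincar\'e inequality on the right, we obtain
\[
\sigma^3\le\E\|\nabla v\|^3\le(\E v^2)^{1/2}(\E\|\psi_v\|^2)^{1/2}\le\sqrt{C_P}\,\sigma\,(\E\|\psi_v\|^2)^{1/2}.
\]
This proves \eqref{eq:one}.

For the standard Gaussian, equality forces $\Var v=\E\|\nabla v\|^2$. A Hermite component of degree $j\geq1$ contributes $j$ times as much to the right side as to the left, so $v$ is affine. Conversely, if $\nabla v=b$ is constant, then $\psi_v=-(b^\top X)b$ and $\E\|\psi_v\|^2=\|b\|^4$.
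\end{proof}

\section{Construction of the Coupled Slices}\label{app:two}

\subsection{Twisting}

For smooth functions $w$ and $\vartheta$ and a constant $\lambda>0$, direct differentiation gives
\begin{equation}\label{eq:twist}
V=\lambda^{-1}w\,(\cos\lambda\vartheta,\ \sin\lambda\vartheta)\quad\Longrightarrow\quad D_V=w^2(\nabla\vartheta)^{\otimes2}+\lambda^{-2}(\nabla w)^{\otimes2}.
\end{equation}
We also record that, for a scalar function $W$ and $D=W(\nabla\vartheta)^{\otimes2}$,
\begin{equation}\label{eq:rankone}
\G_Df=\big(\nabla W^\top\nabla\vartheta+W\Delta\vartheta+Ws^\top\nabla\vartheta\big)\nabla\vartheta^\top\nabla f+W\nabla f^\top H_\vartheta\nabla\vartheta+W\nabla\vartheta^\top H_f\nabla\vartheta.
\end{equation}

Call a matrix field \emph{horizontal} if it equals $w^2(\nabla\vartheta)^{\otimes2}$, where $w\in C_c^\infty(\R^n)$ and where $\vartheta$ is smooth and satisfies $\partial_1\vartheta=0$ on a neighborhood of $\supp w$. A \emph{profile} is a function $\zeta\in C_c^\infty(0,1)$ with $\int\zeta^2=1$. There are profiles with $\int\zeta^4$ arbitrarily close to $1$.

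\subsection{Layering}

The next lemma lets one pair imitate the following procedure: after seeing $x$, choose an index $i$ with probability $a_i(x)$, and use the loss of $D_i$ with importance weight $1/a_i(x)$.

\begin{lemma}\label{lem:layers}
Let $D_1,\dots,D_\ell$ be horizontal. Let $a_1,\dots,a_\ell$ be smooth positive functions on $\R^n$ with $\sum_ia_i\le1$. Then there are admissible laws of pairs in $C_c^\infty$ whose matrices $(A,B)$ are arbitrarily close to
\[
\Big(\sum_i\E[J_TD_iJ_T^\top],\ \ \sum_i\E\big[a_i^{-1}(\G_{D_i}T)^{\otimes2}\big]\Big).
\]
\end{lemma}

\begin{proof}
Write $D_i=w_i^2u_i^{\otimes2}$ with $u_i=\nabla\vartheta_i$, and put $c_i=\sum_{j<i}a_j$. Fix $\delta>0$ and a profile $\zeta$. Draw $\omega$ uniformly from $[0,1]$, and let $\tau(x)$ be the fractional part of $x_1/\delta+\omega$. Define
\[
z_i=\frac{\tau-c_i}{a_i},\qquad\Omega_i=\{x:0<z_i(x)<1\}.
\]
The sets $\Omega_i$ are open and disjoint, and $\tau$ is smooth on each of them. On $\Omega_i$, near $\supp w_i$, set
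\[
\tilde w_i=\frac{\zeta(z_i)w_i}{\sqrt{a_i}},\qquad
\tilde\vartheta_i=\vartheta_i+\delta^2a_i\Big(z_i\,u_i^\top\nabla c_i+\tfrac12z_i^2\,u_i^\top\nabla a_i\Big).
\]
Each $\tilde w_i$ has compact support in $\Omega_i$. Hence
\[
V=\lambda^{-1}\sum_i\tilde w_i\,(\cos\lambda\tilde\vartheta_i,\ \sin\lambda\tilde\vartheta_i)
\]
is smooth and supported in a fixed compact set. Its derivatives are bounded uniformly in $\omega$, so its law is admissible. By \eqref{eq:twist} and disjointness, for fixed $\delta$ the field $D_V$ converges in $C^1$, uniformly in $\omega$, to
\[
\tilde D=\sum_i\tilde w_i^2(\nabla\tilde\vartheta_i)^{\otimes2}
\]
as $\lambda\to\infty$. It therefore suffices to compute $A$ and $B$ for $\tilde D$.

The estimates below are uniform in $\omega$ and in $x\in\Omega_i\cap\supp w_i$. The correction to $\vartheta_i$ is $\delta^2$ times a smooth function of $(\tau,x)$ that does not depend on $\delta$. The first two $\tau$-derivatives of that function are
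\[
\beta_i=u_i^\top(\nabla c_i+z_i\nabla a_i)\qquad\text{and}\qquad u_i^\top\nabla\log a_i.
\]
Since $\nabla\tau=e_1/\delta$, we obtain
\begin{align*}
\nabla\tilde\vartheta_i&=u_i+\delta\beta_ie_1+O(\delta^2),\\
H_{\tilde\vartheta_i}&=H_{\vartheta_i}+(u_i^\top\nabla\log a_i)\,e_1e_1^\top+O(\delta),\\
\nabla z_i&=a_i^{-1}(\delta^{-1}e_1-\nabla c_i-z_i\nabla a_i).
\end{align*}
Because $e_1^\top u_i=0$, the choice of $\beta_i$ gives $\nabla z_i^\top\nabla\tilde\vartheta_i=O(\delta)$. Thus, with $W=\tilde w_i^2$,
\begin{align*}
\nabla W^\top\nabla\tilde\vartheta_i&=\frac{\zeta(z_i)^2}{a_i}\big(u_i^\top\nabla(w_i^2)-w_i^2\,u_i^\top\nabla\log a_i\big)+O(\delta),\\
W\Delta\tilde\vartheta_i&=\frac{\zeta(z_i)^2}{a_i}\big(w_i^2\Delta\vartheta_i+w_i^2\,u_i^\top\nabla\log a_i\big)+O(\delta),\\
H_{\tilde\vartheta_i}\nabla\tilde\vartheta_i&=H_{\vartheta_i}u_i+O(\delta).
\end{align*}
The two terms containing $\nabla\log a_i$ cancel in \eqref{eq:rankone}. On $\Omega_i$ we therefore have
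\[
\tilde D=\frac{\zeta(z_i)^2}{a_i}D_i+O(\delta),\qquad\G_{\tilde D}T=\frac{\zeta(z_i)^2}{a_i}\G_{D_i}T+O(\delta).
\]

For fixed $x$, the event $x\in\Omega_i$ has probability $a_i(x)$, and on this event $z_i$ is uniform on $(0,1)$. Averaging over $\omega$ gives
\[
\E_\omega\tilde D=\sum_iD_i+O(\delta),\qquad
\E_\omega(\G_{\tilde D}T)^{\otimes2}=\Big(\int\zeta^4\Big)\sum_ia_i^{-1}(\G_{D_i}T)^{\otimes2}+O(\delta).
\]
All terms vanish outside $\bigcup_i\supp w_i$. To finish, choose $\int\zeta^4$ close to $1$, then $\delta$ small, and then $\lambda$ large.
\end{proof}

\subsection{Tubes Around a Curve}

Fix a profile $\zeta$ and a time horizon $L$, and put $\rho(t)=\zeta(t/L)^2$. For a smooth curve $\gamma:[0,L]\to\R^n$, write $\dot T=\frac d{dt}T(\gamma(t))$ and define
\[
\mathsf A(\gamma)=\frac1L\int_0^L\rho\,\dot T^{\otimes2}\,dt,\qquad
\mathsf B(\gamma)=\frac1L\int_0^L\Big(\frac d{dt}(\rho\dot T)\Big)^{\otimes2}dt.
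\]
Call $\gamma$ \emph{good} if it is injective and its velocity is everywhere nonzero and orthogonal to $e_1$.

Let $\varphi$ be the standard radial mollifier on $\R^n$, which is positive exactly on the open unit ball. Put $\varphi_r=r^{-n}\varphi(\cdot/r)$ and
\[
g_{\gamma,r}(x)=\frac1L\int_0^L\varphi_r(x-\gamma(t))\,dt.
\]
Let $\bar\varphi$ be the marginal density of $\varphi$ on $\R^{n-1}$. Let $\phi$ be $\sqrt{\bar\varphi}$ times a smooth radial cutoff with compact support in the open unit ball, normalized so that $\int\phi^2=1$. The constant $c_\phi=\int\phi^4/\bar\varphi$ can be made arbitrarily close to $1$. Being radial, $\phi$ and $\bar\varphi$ are well defined on every hyperplane through the origin.

\begin{lemma}\label{lem:tube}
For a good curve $\gamma$ and all small $r$, there is a horizontal field $D_{\gamma,r}$ on whose support $g_{\gamma,r}>0$, such that as $r\to0$,
\[
\E[J_TD_{\gamma,r}J_T^\top]\to\mathsf A(\gamma),\qquad
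\E\Big[\frac p{g_{\gamma,r}}(\G_{D_{\gamma,r}}T)^{\otimes2}\Big]\to c_\phi\,\mathsf B(\gamma).
\]
The last integrand is taken to be zero off the support of $D_{\gamma,r}$. The threshold for $r$ and both limits are uniform over any family of good curves that is compact in $C^\infty$.
\end{lemma}

\begin{proof}
On such a family, $\|\gamma(t)-\gamma(t')\|\ge c|t-t'|$ for some $c>0$, and the derivatives of each order are uniformly bounded. Hence there is a common $r_0>0$ such that
\[
x=\gamma(t)+y,\qquad0<t<L,\quad y\perp\dot\gamma(t),\quad\|y\|<r_0,
\]
defines smooth tubular coordinates $t(x)$ and $y(x)$. Differentiating $(x-\gamma(t))^\top\dot\gamma(t)=0$ gives
\[
\nabla t=\frac{\dot\gamma}{\|\dot\gamma\|^2-y^\top\ddot\gamma},\qquad\nabla\|y\|^2=2y,\qquad dx=\|\dot\gamma\|\big(1+O(\|y\|)\big)\,dt\,dy.
\]
Define
\[
\vartheta(x)=\int_0^{t(x)}\|\dot\gamma(t')\|^2dt',\qquad
D_{\gamma,r}=\frac{r^{1-n}\phi(y/r)^2\rho(t)}{L\,\|\dot\gamma(t)\|\,p(x)}\,(\nabla\vartheta)^{\otimes2}.
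\]
The gradient $\nabla\vartheta$ is parallel to $\dot\gamma(t)$, and it equals $\dot\gamma(t)$ on the curve. So $D_{\gamma,r}$ is horizontal. Integrating in tubular coordinates and using $\int\phi^2=1$ gives the first limit.

Since $\nabla\vartheta\perp y$, the factor $\phi(y/r)$ has zero derivative along $\nabla\vartheta$. For a component $f$ of $T$ it follows that
\[
p\,\G_{D_{\gamma,r}}f=\frac{r^{1-n}\phi(y/r)^2}L\,\nabla\cdot Z,\qquad
Z=\frac{\rho(t)}{\|\dot\gamma(t)\|}(\nabla\vartheta^\top\nabla f)\nabla\vartheta,
\]
where $Z$ is smooth and independent of $r$. Write $Z=F\nu$ with $\nu=\dot\gamma(t)/\|\dot\gamma(t)\|$. Then $\nabla\cdot\nu=\dot\nu^\top\nabla t=0$, and $F=\rho\dot f$ on the curve. Hence, for $\|y\|\le r$,
\[
\nabla\cdot Z=\nu^\top\nabla F=\frac1{\|\dot\gamma\|}\frac d{dt}(\rho\dot f)+O(r).
\]

Now let $t\in\supp\rho$ and $\|y\|\le r$. Only times $t'$ with $|t'-t|\le2r/c$ contribute to $g_{\gamma,r}(\gamma(t)+y)$. Substituting $t'=t+r\sigma/\|\dot\gamma(t)\|$ gives
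\[
g_{\gamma,r}=\frac{r^{1-n}}{L\|\dot\gamma(t)\|}\big(\bar\varphi(y/r)+O(r)\big).
\]
The density $\bar\varphi$ is bounded below on $\supp\phi$, so $g_{\gamma,r}>0$ on the support of $D_{\gamma,r}$ for small $r$. Combining these formulas yields
\[
\int\frac{(p\,\G_{D_{\gamma,r}}T)^{\otimes2}}{g_{\gamma,r}}\,dx
=\frac1L\int_0^L\!\!\int r^{1-n}\frac{\phi(y/r)^4}{\bar\varphi(y/r)}\Big(\frac d{dt}(\rho\dot T)\Big)^{\otimes2}dy\,dt+O(r),
\]
which is the second limit.
\end{proof}

\subsection{Superposing Hamiltonian Trajectories}

For $P=P_j$, put $A_P=\E[J_TPJ_T^\top]$, and define $B_P$ by
\[
c^\top B_Pc=\E\big[(\G_Pf)^2+2\|PH_fP\|_F^2\big],\qquad f=c^\top T.
\]

\begin{lemma}\label{lem:ham}
Let $n\ge4$. For every $j$ and every $\eps>0$, there is an admissible law of pairs in $C_c^\infty$ with $\|A-A_{P_j}\|\le\eps$ and $B\preceq B_{P_j}+\eps I$.
\end{lemma}

\begin{proof}
After relabeling, take $j=1$ and $P=P_1$, and let $\eps<1$. It suffices to obtain errors $O(\eps)$ with constants that depend only on $p$ and $T$. Choose $\zeta$ and $\phi$ with $\int\zeta^4\le1+\eps$ and $c_\phi\le1+\eps$.

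\textbf{Step 1: Stationary trajectories.} On $\R^n\times e_1^\perp$, consider the system
\[
\dot x=\xi,\qquad\dot\xi=Ps(x).
\]
It conserves $\frac12\|\xi\|^2-\log p(x)$. Since $p$ is bounded, $\xi$ stays bounded along each trajectory, so solutions exist for all time. The flow also preserves volume. It therefore preserves the law $\pi$ of $(X,\xi)$, where $X\sim p$ and $\xi\sim\mathcal N(0,P)$ are independent.

Write $x_z(t)$ for the trajectory started from $z=(x,\xi)$. Along it,
\[
\dot f=\xi^\top\nabla f,\qquad\ddot f=\xi^\top H_f\xi+s^\top P\nabla f.
\]
Under $\pi$, given $X$, the variable $\ddot f$ has mean $\G_Pf$ and variance $2\|PH_fP\|_F^2$. So $\E_\pi\dot T^{\otimes2}=A_P$ and $\E_\pi\ddot T^{\otimes2}=B_P$ at every time. The cross terms in $\mathsf B$ vanish on average because $\int\rho\dot\rho=0$. Hence
\[
\int\mathsf A(x_z)\,d\pi=A_P,\qquad
\int\mathsf B(x_z)\,d\pi=\Big(\int\zeta^4\Big)B_P+\frac{\int((\zeta^2)')^2}{L^2}\,A_P.
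\]
Fix $L$ so large that the last term has norm at most $\eps$. Then choose a compact set $\mathcal K_0$ of initial conditions on which the integral of $\mathsf A$ is within $\eps$ of $A_P$. Restricting to $\mathcal K_0$ can only decrease the integral of $\mathsf B\succeq0$.

\textbf{Step 2: Removing self-intersections.} For $b\in e_1^\perp$, let $\gamma_z(t)=x_z(t)+tb$. This curve fails to be good only if
\[
b=-\dot x_z(t)\qquad\text{or}\qquad b=-\frac{x_z(t)-x_z(t')}{t-t'}
\]
for some $t\ne t'$ in $[0,L]$. For fixed $z$, these values of $b$ lie in smooth images of sets of dimension at most two. They form a null set, because $\dim e_1^\perp\ge3$. By Fubini's theorem, for almost every $b$ the curve $\gamma_z$ is good for $\pi$-almost every $z$.

Let $S$ be a compact set containing the unit neighborhoods of all curves $\gamma_z$ with $z\in\mathcal K_0$ and $\|b\|\le1$. Choose $b$ as above, with $\|b\|\le 1$, so small that replacing $x_z$ by $\gamma_z$ changes both integrals over $\mathcal K_0$ by at most $\eps$, and that
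\[
p(x-tb)\le(1+\eps)p(x)\qquad(x\in S,\ 0\le t\le L).
\]
By inner regularity, there is a compact $\mathcal K\subset\mathcal K_0$ on which all the curves $\gamma_z$ are good and
\begin{equation}\label{eq:K}
\int_{\mathcal K}\mathsf A(\gamma_z)\,d\pi=A_P+O(\eps),\qquad\int_{\mathcal K}\mathsf B(\gamma_z)\,d\pi\preceq B_P+O(\eps)I.
\end{equation}

\textbf{Step 3: Passing to finitely many tubes.} Under $\pi$, the point $\gamma_z(t)$ has density $p(\cdot-tb)$. For small $r$ and $x\in S$ we thus have
\[
\int_{\mathcal K}g_{\gamma_z,r}(x)\,d\pi\le\frac1L\int_0^L(\varphi_r*p)(x-tb)\,dt\le(1+2\eps)p(x).
\]
The left side vanishes outside $S$. Fix such an $r$ for which both errors in Lemma~\ref{lem:tube} are also at most $\eps$ on $\mathcal K$.

The maps $z\mapsto\mathsf A(\gamma_z)$ and $z\mapsto\mathsf B(\gamma_z)$ are continuous, and so is $z\mapsto g_{\gamma_z,r}$ in the uniform norm. Also, $p$ is bounded below on $S$. Partition $\mathcal K$ into sufficiently small cells and discard those of mass zero. Let $\pi_1,\dots,\pi_\ell$ be the masses of the remaining cells, and take one curve $\gamma_i$ from each. Then \eqref{eq:K} holds with weighted sums in place of the integrals, and
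\[
\sum_i\pi_ig_{\gamma_i,r}\le(1+3\eps)p\quad\text{on }\R^n.
\]

\textbf{Step 4: Layering the tubes.} Set
\[
D_i=\pi_iD_{\gamma_i,r},\qquad a_i=\frac{\pi_ig_{\gamma_i,r}/p+\eps/\ell}{1+4\eps}.
\]
The functions $a_i$ are smooth and positive, and their sum is at most $1$. By Step 3, $\sum_i\E[J_TD_iJ_T^\top]=A_P+O(\eps)$ and
\[
\sum_i\E\big[a_i^{-1}(\G_{D_i}T)^{\otimes2}\big]\preceq(1+4\eps)\sum_i\pi_i\,\E\Big[\frac p{g_{\gamma_i,r}}(\G_{D_{\gamma_i,r}}T)^{\otimes2}\Big]\preceq B_P+O(\eps)I.
\]
Lemma~\ref{lem:layers} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}: Two Coupled Slices}

\begin{proof}
Both $A$ and $B$ are linear in the slice law. Choose $j$ uniformly, draw a pair from Lemma~\ref{lem:ham}, and multiply it by $\sqrt{n/(n-1)}$. Since $\sum_jP_j=(n-1)I$, for every $\delta>0$ this gives an admissible law with
\begin{equation}\label{eq:almost}
\|A-A_\SM\|\le\delta,\qquad B\preceq B_*+\delta I.
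\end{equation}
It remains to make the calibration exact.

Let $\mathcal C$ be the set of matrices $A$ of admissible laws of pairs in $C_c^\infty$. It is a convex cone, and its closure contains $A_\SM$ by \eqref{eq:almost}. We claim that $A_\SM$ lies in the relative interior of $\mathcal C$.

Suppose not. A convex set and its closure have the same relative interior, and every relative boundary point has a nontrivial supporting hyperplane \cite[Sections 6 and 11]{rockafellar}. So there is a symmetric matrix $Y$ such that $A\mapsto\tr(YA)$ is nonnegative on $\mathcal C$, is not identically zero there, and vanishes at $A_\SM$. Apply \eqref{eq:twist} with $\vartheta(x)=\xi^\top x$ and let $\lambda\to\infty$. This gives
\[
\E[w^2\,\xi^\top J_T^\top YJ_T\,\xi]\ge0\qquad\text{for all }w\in C_c^\infty,\ \xi\in\R^n.
\]
Thus $J_T^\top YJ_T\succeq0$ everywhere. Its expected trace is $\tr(YA_\SM)=0$, so it vanishes identically. Then $\tr(YA)=0$ on all of $\mathcal C$, a contradiction.

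We can therefore fix finitely many admissible laws such that the convex hull of their matrices $A$ contains a ball of some radius $r_1>0$ around $A_\SM$ in the span of $\mathcal C$. Their matrices $B$ are all at most $C_1I$ for some $C_1$. Given $t\in(0,1)$, take a law satisfying \eqref{eq:almost} with $\delta=tr_1$. The matrix
\[
A'=A_\SM+\frac{1-t}t(A_\SM-A)
\]
lies in that ball, so it belongs to a mixture of the fixed laws. Use this mixture with probability $t$, and the law from \eqref{eq:almost} otherwise. The result is calibrated, because $(1-t)A+tA'=A_\SM$. Its matrix $B$ is at most $B_*+t(r_1+C_1)I$, and $t$ can be arbitrarily small.
\end{proof}

\section{Details of the Examples}

\subsection{Proof of Theorem~\ref{thm:explicit}: The Explicit Pair}\label{app:explicit}

\begin{proof}
Near any point in the support of $w=\prod_j\chi(Kq_j)$, the pair has the form \eqref{eq:twist} with
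\[
\lambda=\Lambda K,\qquad\vartheta=K^{-1}\sum_j\lfloor Kq_j\rfloor\arg z_j.
\]
Consequently $D_V=w^2u^{\otimes2}+\lambda^{-2}(\nabla w)^{\otimes2}$, where
\[
u=(\mathrm i\omega_1z_1,\dots,\mathrm i\omega_dz_d),\qquad\omega_j=\frac{\lfloor Kq_j\rfloor}{Kq_j}\in[0,1].
\]
Near $\supp w$, the field $u$ is divergence free and preserves every $q_j$. It therefore preserves $p$, $w$ and every $\omega_j$. The contribution of $w^2u^{\otimes2}$ to $\G_{D_V}T$ is thus
\[
p^{-1}\nabla\cdot(pw^2u^{\otimes2})=w^2(u\cdot\nabla)u=-w^2(\omega_1^2z_1,\dots,\omega_d^2z_d).
\]

Everything here is equivariant under rotations of the individual planes and permutations of the planes. So the matrices $A$ and $B$ of this first term are $aI$ and $bI$, where
\[
a=\tfrac12\E[w^2\omega_1^2q_1],\qquad b=\tfrac12\E[w^4\omega_1^4q_1]\le a.
\]
Each $q_j$ is exponential with mean $2$ and second moment $8$. The fractional part of $Kq_j$ has density at most $2$, so $\mathbb P(w\ne1)\le2d\eta=n\eta$. Also $(1-\omega_1^2)q_1\le2/K$. By Cauchy--Schwarz,
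\[
1-a\le\tfrac12\E[(1-\omega_1^2)q_1]+\tfrac12\E[(1-w^2)q_1]\le\frac1K+\sqrt{2n\eta}\le\frac\eps4.
\]

The second term of $D_V$ is positive semidefinite, so the full matrix $A$ satisfies $A\succeq aI$. This term adds $\lambda^{-2}\psi_w$ to $\G_{D_V}T$, with $\psi_w$ as in \eqref{eq:psi}. The bounds on $\chi$ give
\[
\|\nabla w\|\le CK\eta^{-1}\|x\|,\qquad|\Delta w|+\|H_w\|\le CK^2\eta^{-2}(n+\|x\|^2).
\]
In particular, the pair is admissible. For large enough $C_0$,
\[
\lambda^{-2}(\E\|\psi_w\|^2)^{1/2}\le\frac{CK^3\eta^{-3}n^{3/2}}{\Lambda^2K^2}\le\frac{Cn^{9/2}\eps^{-7}}{\Lambda^2}\le\frac\eps{10}.
\]
Minkowski's inequality and $a\ge1-\eps/4$ now give
\[
\|\Gamma\|\le\frac{\|B\|}{a^2}\le\frac{(\sqrt a+\eps/10)^2}{a^2}\le(1+0.3\eps)^2\le1+\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:quad}: Quadratic Slices}\label{app:quad}

\begin{proof}
Fix $Q$ and $b$, and let $f=\alpha+a^\top x$ be affine. For the standard Gaussian,
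\[
p^{-1}\nabla\cdot(pf\nabla v)=f\,(\tr Q-x^\top Qx-b^\top x)+a^\top(b+Qx).
\]
This polynomial has mean zero. Its Hermite components of degrees one, two and three have squared norms
\begin{equation}\label{eq:hermite}
\|\alpha b+Qa\|^2,\qquad2\big\|\alpha Q+\tfrac12(ab^\top+ba^\top)\big\|_F^2,\qquad2\|a\|^2\|Q\|_F^2+4\|Qa\|^2.
\end{equation}

For an $n\times n$ matrix $Y$, the $i$th component of $Y\psi_v$ has this form with $f=(Y\nabla v)_i$. Discard the middle term of \eqref{eq:hermite}, use $\|y+z\|^2+4\|z\|^2\ge\frac45\|y\|^2$, and sum over $i$:
\[
\E\|Y\psi_v\|^2\ge\tfrac45\|Yb\|^2\|b\|^2+2\|YQ\|_F^2\|Q\|_F^2.
\]
By Cauchy--Schwarz,
\[
\big(\E[\nabla v^\top Y\nabla v]\big)^2\le\big(\|Yb\|\|b\|+\|YQ\|_F\|Q\|_F\big)^2\le\big(\tfrac54+\tfrac12\big)\E\|Y\psi_v\|^2.
\]
Averaging over the slice law and using Jensen's inequality and \eqref{eq:iid} gives
\[
\big(\tr(YA)\big)^2\le\tfrac74m\tr(YBY^\top).
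\]
The matrix $B\succeq A^2$ is invertible. Taking $Y=AB^{-1}$ yields $\tr\Gamma^{-1}\le7m/4$. The first claim follows from $\tr\Gamma\cdot\tr\Gamma^{-1}\ge n^2$.

For the second claim, take $Y=I$ and keep all three terms of \eqref{eq:hermite}. For fixed $Q$ and $b$, this gives
\[
\E\|\psi_v\|^2=(\|b\|^2+\|Q\|_F^2)(\|b\|^2+2\|Q\|_F^2)+7\|Qb\|^2+5\|Q^2\|_F^2.
\]
Under the stated law, $\|b\|^2=n$ and $\tau:=\E\|Q\|_F^2=(n+1)\sqrt n$, and $A=\frac{n+\tau}nI$. Jensen's inequality gives $\tr B\ge(n+\tau)(n+2\tau)$. Hence
\[
\frac{\tr\Gamma}n\ge n\,\frac{n+2\tau}{n+\tau}\ge2n-\sqrt n.\qedhere
\]
\end{proof}

\end{document}
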